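# AUTOMATIC REGULARIZATION WITH A TEST REGION ON THE SPHERE: GREAT CIRCLES AND THE PRICE OF UNKNOWN ISOTROPIC GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract** - We study $Ax=y$ on the two-dimensional sphere, where $A$ multiplies the spherical harmonics of each degree by a nonzero number, as in downward continuation. The data are measured once, with isotropic Gaussian noise of unknown spectrum. The solution satisfies $\|x\|\le1$ and is known exactly on a test region $\Gamma$, which is open, not dense, and has finitely many components. The noise in the spectral cut-off solutions is bounded by an unknown nondecreasing function, which is at least $\delta$ and grows by a factor of at most $1/c$ per degree. We ask for the smallest worst-case ratio $K$ between the error of an arbitrary method and the error bound of the best cut-off.

Let $p$ be the fraction of great circles that meet $\Gamma$. If $p<1$ and $0<c<1$, then $K^2\ge(1-p)(c^{-2/p}-1)$ in the limit $\delta\to0$. A balancing rule achieves $K\le C(\Gamma,\varepsilon)c^{-(1+\varepsilon)/p}$ uniformly in $\delta$. Thus no logarithmic factor is lost, and the exponent $1/p$ is sharp as $c\to0$. It is also sharp for fixed $c$ and caps of radius $\theta\to0$, where $\ln\sup_\delta K\sim\theta^{-1}\ln(1/c)$. If $\Gamma$ meets every great circle, $\ln\sup_\delta K$ has only the order $(\ln(1/c))^{1/2}$ as $c\to0$.

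Without the growth restriction, no power of $\ln(1/\delta)$ suffices. As $\delta\to0$, the order of $\ln K$ is then $(\ln(1/\delta))^{1/2}$ if $p<1$, and $(\ln(1/\delta))^{1/3}$ if $\Gamma$ meets every great circle.

## 1. INTRODUCTION

A satellite at height $h$ above a spherical Earth of radius $R$ sees the degree $n$ part of the gravitational potential damped by $\sigma_n=(R/(R+h))^n$. The usual reconstruction divides by $\sigma_n$ and discards all degrees from some $N$ onwards. A good $N$ depends on the smoothness of the potential and on the spectrum of the noise, and usually neither is available.

Bauer [1] proposed to run Lepskij's balancing principle [11] with an estimated noise behavior. One suggested source for the estimate is a small part of the surface on which the solution is accurately known. For polynomially ill-posed problems, Theorem 2.6 of [1] states the optimal rate up to a factor $\ln(1/\delta)$, under a tail assumption on the relative error of the estimate. That assumption is not derived for a test region in [1], but a successful experiment is reported. Further experiments are in Bauer, Mathé and Pereverzev [3].

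Related theory uses other information. Bauer and Pereverzev [4] work with two data sets, and Harrach, Jahn and Potthast [9] with a growing number of them. The logarithm has been removed for random solutions by Bauer and Reiß [5] and Bauer [2], and for white noise of known level by Li and Werner [12]. We know of no published lower bound that says how large a test region must be, or what shape it should have.

We will answer these questions for a deterministic solution and isotropic Gaussian noise of unknown spectrum. Let $K$ be the best possible loss factor, and let $1/c$ bound the growth of the noise bound per degree, as in Assumption 2.1 of [1]. Let $p$ be the fraction of great circles meeting the test region. Precise definitions follow in Section 2.1. We obtain:

| | $p<1$ | every great circle is met |
|---|---|---|
| $\ln\sup_\delta K$, as $c\to0$ | $\sim p^{-1}\ln(1/c)$ | $\asymp(\ln(1/c))^{1/2}$ |
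| $\ln K$ for $c=0$, as $\delta\to0$ | $\asymp(\ln(1/\delta))^{1/2}$ | $\asymp(\ln(1/\delta))^{1/3}$ |

The lower bounds hold for all estimators, and the upper bounds are attained by a balancing rule. For each $c>0$ the loss is bounded in $\delta$. The bound depends badly on the region, however. For a small cap of radius $\theta$ its logarithm is asymptotic to $\theta^{-1}\ln(1/c)$. In the satellite problem this is approximately the orbit height divided by the radius of the cap.

The reason is the following. About $2pn$ of the $2n+1$ dimensions of degree $n$ can be seen from the test region. The noise of that degree is therefore $\kappa$ times smaller there than on the whole sphere with probability roughly $\kappa^{-2pn}$. Mistaking it for signal can multiply the squared error by $c^{-2n}$. These two effects balance at $\kappa=c^{-1/p}$.

The lower bounds use an asymmetric comparison of two hypotheses, an idea due to Lepskij [11] and to Brown and Low [6]. Meeting every great circle is the geometric control condition of control theory, and sectoral harmonics are the classical obstruction when it fails [10, 13]. Lemma 2.6 is a spherical relative of the Turán–Nazarov inequality [14]. Its proof removes frequencies one at a time, in the spirit of Haraux [8].

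## 2. PARAMETER SELECTION WITH A TEST REGION

### 2.1. Preliminaries and Notation

Let $\mathbb S$ be the unit sphere in $\mathbb R^3$, with area normalized to one. We write $\|\cdot\|$ and $\|\cdot\|_\Gamma$ for the norms of the real spaces $L^2(\mathbb S)$ and $L^2(\Gamma)$. The space $H_n$ of spherical harmonics of degree $n$ has dimension $d_n=2n+1$ and orthogonal projection $\Pi_n$. The known operator $A$ acts on $H_n$ as multiplication by $\sigma_n\ne0$.

**Definition 2.1 (Isotropic Gaussian Noise)**
*After division by $\sigma_n$, the data are $\Pi_nx+\zeta_n$, $n\ge0$. The $\zeta_n$ are independent centered Gaussian vectors in $H_n$ with covariance $(v_n/d_n)I$. The degree variances $v_n\ge0$ are unknown.*

White noise is a special case. For $N\ge0$ put

$$x_N^0=\sum_{n<N}\Pi_nx,\qquad \eta_N=\sum_{n<N}\zeta_n,\qquad x_N^\delta=x_N^0+\eta_N,\qquad V_N=\sum_{n<N}v_n .$$

**Definition 2.2 (Test Region)**
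*A test region is a nonempty open set $\Gamma\subset\mathbb S$ which is not dense and has finitely many connected components. We denote by $p>0$ the probability that a uniformly random great circle meets $\Gamma$.*

**Remark**
A cap of radius $\theta<\pi/2$ has $p=\sin\theta$. For a convex region in an open hemisphere, Crofton's formula shows that $2\pi p$ is the perimeter.

The great circles that meet $\overline\Gamma$ but not $\Gamma$ form a null set. Indeed, one pole of such a circle lies on the boundary of the convex cone $\{z:z\cdot u\ge0\text{ for all }u\in\Gamma_i\}$ for some component $\Gamma_i$. In particular, $p<1$ if and only if some great circle misses $\overline\Gamma$.

The next assumption is Assumption 2.1 of [1] with normalized bounds. We also allow $c=0$, which removes the growth restriction.

**Assumption 2.1**
*Let $0<\delta<1$ and $0\le c<1$. We have $\|x\|\le1$, and there are nonincreasing functions $\psi:\mathbb N_0\to[0,1]$ and $\rho:\mathbb N_0\to(0,1]$, tending to zero, such that*

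- $\rho(N+1)\ge c\rho(N)$,
- $V_N\le\delta^2/\rho(N)^2$,
- $\|x-x_N^0\|\le\psi(N)$.

We call $(x,(v_n),\psi,\rho)$ an *instance*. If $\psi$ and $\rho$ are known, the best cut-off has root mean square error at most

$$B=\min_N\big(\psi(N)^2+\delta^2/\rho(N)^2\big)^{1/2}.$$

This is the quantity that is balanced in [1, Lemma 2.1]. Since $B\ge\delta/\rho(0)$, we have

$$B\ge\delta,\qquad\text{and}\qquad V_N\le c^{-2N}B^2\quad\text{if }c>0. \tag{1}$$

**Definition 2.3 (Price)**
*Put*

$$K_\Gamma(\delta,c)=\inf_{\hat x}\ \sup\ \frac{(\mathbb E\|\hat x-x\|^2)^{1/2}}{B},\qquad K_\Gamma(c)=\sup_{0<\delta<1}K_\Gamma(\delta,c).$$

*The inner supremum is over all instances. The infimum is over all measurable functions $\hat x$ of the data and of $x|_\Gamma$, which may depend on $\delta$ and $c$.*

Throughout we write $\ell=\ln(1/c)\in(0,\infty]$, $\lambda=\ln(1/\delta)$, and

$$\Lambda_1=\min\{\ell,\lambda^{1/2}\},\qquad\Lambda_2=\min\{\ell^{1/2},\lambda^{1/3}\}.$$

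The upper bounds use three known results.

- **(F1)** [7, Theorem 1.3] There is an absolute constant $C_0\ge2$ such that $\|f\|_\Gamma\ge(|\Gamma|/C_0)^{2m}\|f\|$ for all $m\ge1$ and all $f\in\bigoplus_{n<m}H_n$. Here $|\Gamma|$ is the area of $\Gamma$.
- **(F2)** [15, 16] Let $g$ be smooth and real. As $n\to\infty$, the empirical eigenvalue distribution of $\Pi_ng\Pi_n$ on $H_n$ converges weakly to the law of the mean of $g$ over a random great circle.
- **(F3)** [10], see also [13]. If an open set $\Gamma'$ meets every great circle, there is $b_0>0$ with $\|f\|_{\Gamma'}\ge b_0\|f\|$ for all $n$ and all $f\in H_n$.

### 2.2. Lower Bounds for All Methods

We will compare pure noise with solutions that vanish on $\Gamma$. These solutions must also contain no low degrees, because the noise there is too small to conceal them.

Let $1\le m\le n$, and let $E$ be a subspace of $F=H_m\oplus\dots\oplus H_n$. A *corrector* is a linear map $G:E\to L^2(\mathbb S)$ such that $Gf=f$ on $\Gamma$ and $\Pi_iGf=0$ for all $i<m$.

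**Lemma 2.1**
*Consider a sequence of choices of $\delta,c,m,n,E,G$ and of a bounded parameter $t>0$. Let $k=\dim E$ and $d=\dim F-k$. Suppose that $\delta\le t/2$, that $c\le(n+1)/(n+2)$, and that*

$$k\to\infty,\qquad \frac{n\|G\|}{t}\to0,\qquad \frac nt\,(1+t^{-2})^{d/4}\max\{\delta,c^m\}\to0. \tag{2}$$

*Then $K_\Gamma(\delta,c)\ge(1-o(1))K_0$, where $K_0=t^{-1}\sqrt{k/(k+d)}$.*

**Proof**
Define $s,w,\tau>0$ and $g$ by

$$s^2=\frac1{4k},\qquad w^2=s^2(k+d),\qquad\tau=\frac{tw}{n+1},\qquad g(N)=\max\Big\{1,\frac N{n+1}\Big\}.$$

Then $1/2\le w\le(n+1)s$, so $\tau\le ts$. Also $cg(N+1)\le g(N)$. In all instances below, the noise vanishes in degrees below $m$ and has variance $\tau^2$ per coefficient in degrees above $n$.

**Part 1: (The instances)**
For $f\in E$ let $x=f-Gf$, and give the noise variance $t^2s^2$ per coefficient on $F$. Then $V_N\le t^2w^2g(N)^2$. Take $\delta/\rho(N)=twg(N)$ and $\psi(N)=\|x-x_N^0\|$. Since $\|G\|\to0$, this is eventually an instance for all $\|f\|\le3/4$. As $\psi(n+1)\le\|Gf\|$, these instances satisfy, uniformly,

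$$B\le(1+o(1))\,tw=\frac{1+o(1)}{2K_0}. \tag{3}$$

For the null instance let $x=0$ and $\psi=0$, with noise variance $(1+t^2)s^2$ per coefficient on $F$. Take

$$\delta/\rho(N)=\max\big\{\delta,\ (1+t)\,w\,c^{(m-N)_+}g(N)\big\},\qquad 0^0=1.$$

Assumption 2.1 holds, and the benchmark is $B_0=O(n\max\{\delta,c^m\})$.

**Part 2: (Comparison of the laws)**
Let $\mathbb P_0$ be the law of the data in the null instance. Let $f$ be centered Gaussian on $E$ with covariance $s^2I$, and let $\mathbb Q$ be the resulting law of the data in the first construction. Define $\mathbb Q'$ in the same way, with $f$ in place of $f-Gf$.

Given $f$, the last two laws are Gaussian and differ by a shift of Cameron–Martin norm at most $\|Gf\|/\tau$. The total variation distance between $\mathbb Q$ and $\mathbb Q'$ is therefore at most

$$\mathbb E\|Gf\|/\tau\le(n+1)\|G\|/t\to0 .$$

The laws $\mathbb Q'$ and $\mathbb P_0$ differ only on the orthogonal complement of $E$ in $F$, where the variances are $t^2s^2$ and $(1+t^2)s^2$. Hence

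$$d\mathbb Q'/d\mathbb P_0\le(1+t^{-2})^{d/2}.$$

Suppose that, along a subsequence, some estimators have worst-case ratio at most $(1-\varepsilon)K_0$. All our solutions vanish on $\Gamma$, so $\hat x$ is the same function of the data in every case. By (2),

$$\mathbb E_{\mathbb Q'}\|\hat x\|^2\le(1+t^{-2})^{d/2}\,t^{-2}B_0^2\to0 .$$

Thus $\hat x\to0$ in probability under $\mathbb Q$ as well. Since $k\to\infty$, both $\|f\|$ and $\|f-Gf\|$ tend to $1/2$ in probability. Consequently

$$\liminf\ \mathbb E\big[\|\hat x-x\|^2\,1_{\{\|f\|\le3/4\}}\big]\ge1/4 .$$

By (3) the same expectation is at most $(1-\varepsilon)^2/4+o(1)$, a contradiction. q.e.d.

We need two constructions of correctors.

**Lemma 2.2**
*Let $p<1$ and $0<\varepsilon<1-p$. There is $b_1>0$ such that, for all large $n$ and $m=n$, some subspace $E\subset H_n$ of codimension at most $(p+\varepsilon)d_n$ has a corrector with $\|G\|\le e^{-b_1n}$.*

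**Proof**
By the remark after Definition 2.2, there is $s\in(0,1)$ such that

$$Z=\{z\in\mathbb S:\ |z\cdot u|\ge s\text{ for all }u\in\Gamma\}$$

has area at least $1-p-\varepsilon/2$. For $z\in\mathbb S$, let $\varphi$ be the longitude about the axis $z$. Let $P_z$ be the orthogonal projection of $H_n$ onto the span of the two sectoral harmonics

$$(1-(z\cdot u)^2)^{n/2}\cos n\varphi,\qquad(1-(z\cdot u)^2)^{n/2}\sin n\varphi .$$

By Schur's lemma, $\frac{d_n}2\int_{\mathbb S}P_z\,dz=I$. Hence $T=\frac{d_n}2\int_ZP_z\,dz$ satisfies $0\le T\le I$ and $\operatorname{tr}T=|Z|d_n$. Let $E$ be spanned by the eigenvectors of $T$ with eigenvalue at least $\varepsilon/2$. Then $\dim E\ge(|Z|-\varepsilon/2)d_n\ge(1-p-\varepsilon)d_n$.

For $f\in E$ put $f_1=(T|_E)^{-1}f$ and

$$Gf(u)=\frac{d_n}2\int_Z1_{\{|z\cdot u|\ge s\}}\,(P_zf_1)(u)\,dz .$$

On $\Gamma$ every indicator equals one, so $Gf=Tf_1=f$ there. Each integrand has longitudinal frequency $n$ about its own axis, so it is orthogonal to all degrees below $n$.

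The fraction of the squared norm of a sectoral harmonic lying in $\{|z\cdot u|\ge s\}$ is

$$\frac{\int_s^1(1-y^2)^n\,dy}{\int_0^1(1-y^2)^n\,dy}\le(n+1)(1-s^2)^n .$$

Therefore $\|G\|\le\varepsilon^{-1}d_n\sqrt{n+1}\,(1-s^2)^{n/2}$. q.e.d.

**Lemma 2.3**
*For every test region there are an integer $a$ and a constant $C$ with the following property. For all $m\ge1$ and $n=am$, some $E\subset F$ of dimension $m+1$ has a corrector with $\|G\|\le Ce^{-m}$.*

**Proof**
Choose coordinates such that $\Gamma\subset\{u_3\le s\}$ with $0<s<1$. Fix a compact interval $J\subset(s,1)$ of length $|J|>0$. For a large integer $q$, the function $g(y)=(1-y^2)^{1/2}(1+y)^q$ satisfies $\min_Jg\ge e\max_{[-1,s]}g$.

Let $E$ be spanned by $f_j=g(u_3)^j\cos j\varphi$ for $m\le j\le2m$. Each $f_j$ is a polynomial of degree at most $(q+1)j$ with longitudinal frequency $j$. So $E\subset F$ for $a=2(q+1)$.

Let $G$ be multiplication by $1_{\{u_3\le s\}}$. It preserves the longitudinal frequency and is therefore a corrector. The $f_j$ are orthogonal, the $Gf_j$ are orthogonal, and $\|Gf_j\|^2\le2|J|^{-1}e^{-2j}\|f_j\|^2$. q.e.d.

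**Theorem 2.4**
*(a) If $p<1$ and $0<c<1$, then*

$$\liminf_{\delta\to0}K_\Gamma(\delta,c)^2\ \ge\ (1-p)\big(c^{-2/p}-1\big). \tag{4}$$

*(b) For every test region there is $\gamma>0$ such that $\ln K_\Gamma(\delta,c)\ge\gamma\Lambda_2$ whenever $\Lambda_2$ is large enough. If $p<1$, the same holds with $\Lambda_1$ in place of $\Lambda_2$.*

**Proof**
(a) Fix $\varepsilon\in(0,1-p)$ and $t>0$ such that $q:=(1+t^{-2})^{p+\varepsilon}c^2<1$. Apply Lemma 2.2 with $m=n=\lfloor\lambda/(2\ell)\rfloor$, so that $\delta\le c^{2n}$. The first two conditions in (2) hold as $\delta\to0$, and the third expression is $O(nq^{n/2})$. Lemma 2.1 gives the lower bound $(1-p-\varepsilon)t^{-2}$ for the left side of (4). Let $t^{-2}\uparrow c^{-2/(p+\varepsilon)}-1$, and then let $\varepsilon\downarrow0$.

(b) Write $\Lambda$ for the quantity in question. It suffices to treat an arbitrary sequence $(\delta,c)$ with $\Lambda\to\infty$. Put $L=2\gamma\Lambda$ and $t=e^{-L}$. Eventually $\delta\le t/2$ and $c\le1/2$. The constants $C$ below depend only on $\Gamma$.

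For $\Lambda=\Lambda_2$, use Lemma 2.3 with $m=\lceil2L\rceil$. Here $d\le(n+1)^2$, so the logarithm of the third expression in (2) is at most

$$CL^3-\min\{\lambda,m\ell\}\le\big(8C\gamma^3-\min\{1,4\gamma\}\big)\Lambda^3 .$$

For $\Lambda=\Lambda_1$, use Lemma 2.2 with $\varepsilon=(1-p)/2$ and $m=n=\lceil2L/b_1\rceil$. Here $d\le2n+1$, and the logarithm is at most

$$CL^2-\min\{\lambda,n\ell\}\le\big(4C\gamma^2-\min\{1,4\gamma/b_1\}\big)\Lambda^2 .$$

For small $\gamma$ both bounds tend to $-\infty$. In both cases $k\to\infty$ and $\|G\|=O(e^{-2L})$, so (2) holds. Finally, $\ln K_0=L-O(\ln L)$. q.e.d.

### 2.3. What the Test Region Sees

For matching upper bounds we must control noise that is spread over many degrees in an arbitrary way. We begin with a single degree.

**Lemma 2.5**
*Let $0<\varepsilon\le1/10$ and put*

$$D(n)=\max\{2(1-\varepsilon)pn,\ 10/\varepsilon\}. \tag{5}$$

*There are an integer $m_0\ge1/\varepsilon$ and $b_2>0$ such that, for $n\ge m_0$, the operator $T_n=\Pi_n1_\Gamma\Pi_n$ has at least $D(n)$ eigenvalues that are at least $b_2$. For caps of radius $\theta\le1/2$, one can take $m_0=\lceil20/\varepsilon\rceil$ and $b_2=\theta^{C(\varepsilon)}$.*

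**Proof**
Choose a smooth $g$ with $0\le g\le1$ which is positive exactly on $\Gamma$. Its mean over a random great circle is positive with probability $p$. For small $b_2$, this mean exceeds $b_2$ with probability greater than $(1-\varepsilon)p$. Since $T_n\ge\Pi_ng\Pi_n$, the first claim follows from (F2).

For a polar cap, the two real harmonics of each order $1\le k\le n$ are eigenvectors of $T_n$. Their eigenvalue $\mu_k$ is the fraction of their squared norm lying in the cap. We write $\vartheta$ for the colatitude.

**Part 1: ($pn\ge m_0$)**
The orders $1\le k\le(1-\varepsilon/2)pn$ provide at least $D(n)$ eigenvectors. Write the latitude factor of one of them as $u(\vartheta)/\sqrt{\sin\vartheta}$. Then $u^2$ is symmetric about $\pi/2$, and

$$u''+qu=0,\qquad q(\vartheta)=(n+\tfrac12)^2-\frac{k^2-1/4}{\sin^2\vartheta}.$$

On $[(1-\varepsilon/4)\theta,\pi/2]$ we have $k/\sin\vartheta\le(1-\varepsilon/4)n$. So $\varepsilon n^2/4\le q\le4n^2$ there, and $q$ is increasing. The function $S=u^2+u'^2/q$ has derivative $-q'u'^2/q^2\le0$ on this interval.

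Let $\chi$ be the tent function of height one on $I=[(1-\varepsilon/4)\theta,\theta]$. Multiplying the equation by $\chi^2u$ and integrating by parts gives

$$\int\chi^2u'^2\le2\int\chi^2qu^2+4\int\chi'^2u^2 .$$

It follows that

$$S(\theta)\int\chi^2\le\int\chi^2S\le C(\varepsilon)\theta^{-2}\int_Iu^2 .$$

Since $\int\chi^2=\varepsilon\theta/12$, we obtain $\int_\theta^{\pi/2}u^2\le2S(\theta)\le C'(\varepsilon)\theta^{-3}\int_0^\theta u^2$. Hence $\mu_k\ge\theta^3/C''(\varepsilon)$.

**Part 2: ($pn<m_0$)**
The orders $1\le k\le m_0$ provide $2m_0\ge D(n)$ eigenvectors. The latitude factor is $g(\vartheta)\sin^k\vartheta$, where $g$ is a Gegenbauer polynomial in $\cos\vartheta$ of degree at most $n$. We normalize it so that $g(0)=\max|g|=1$.

By Bernstein's inequality, $g\ge1/2$ on $[0,1/(2n)]$. This interval contains $[0,\theta/(4m_0)]$, because $p\ge\theta/2$. Thus

$$\mu_k\ge\frac18\int_0^{\theta/(4m_0)}\sin^{2m_0+1}\vartheta\,d\vartheta .$$

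As $\theta\le1/2$, both parts give $\mu_k\ge\theta^{C(\varepsilon)}$ for a suitable constant. q.e.d.

If every great circle is met, whole groups of degrees are visible.

**Lemma 2.6**
*Let $\Gamma$ meet every great circle. There is $C_1\ge1$ such that $\|f\|_\Gamma\ge e^{-C_1j}\|f\|$ whenever $f$ is a sum of spherical harmonics of at most $j$ different degrees.*

**Proof**
By compactness, there is $\tau\in(0,1)$ such that $\Gamma'=\{u:\operatorname{dist}(u,\mathbb S\setminus\Gamma)>\tau\}$ still meets every great circle. Let $S$ be the set of degrees of $f$, and fix $n\in S$. The eigenvalues $\omega_k=\sqrt{k(k+1)}$ of $\sqrt{-\Delta}$ satisfy $|\omega_n-\omega_k|\ge|n-k|$.

For $a,T>0$, the inequality $|\sin ta|<\frac15\min\{1,Ta\}$ holds on less than a third of the interval $0\le t\le T$. For $Ta\le\pi/2$ this follows from $\sin y\ge2y/\pi$. Otherwise it follows by counting quarter periods.

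Apply this with $T=\tau/j$ to both numbers $a=|\omega_n\pm\omega_k|/2$. For each $k\in S\setminus\{n\}$ we find $t_k\in[0,\tau/j]$ with

$$|\cos t_k\omega_n-\cos t_k\omega_k|\ge\frac{\tau^2}{50}\min\{1,|n-k|/j\}^2 .$$

Define

$$Y=\prod_{k\in S\setminus\{n\}}\big(\cos(t_k\sqrt{-\Delta})-\cos t_k\omega_k\big).$$

Then $Yf=\mu\,\Pi_nf$ for a scalar $\mu$. Each value of $|n-k|$ occurs at most twice, so

$$|\mu|\ge(\tau^2/50)^j(j!/j^j)^4\ge\big(\tau^2/(50e^4)\big)^j .$$

We have $\|Y\|\le2^j$. By finite propagation speed for the wave equation, $Yf=Y(1_\Gamma f)$ on $\Gamma'$. Now (F3) gives $b_0|\mu|\,\|\Pi_nf\|\le2^j\|f\|_\Gamma$. Summing over $n\in S$ proves the claim. q.e.d.

Concavity turns these two lemmas into probability bounds for arbitrary spectra.

**Lemma 2.7**
*Let $\nu\ge1$ be an integer and let $W,t>0$.*

*(a) With the notation of Lemma 2.5, suppose that $\nu\ge m_0$ and $\sum_{\nu\le n<M}v_n\ge W$. Then*

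$$\mathbb P\{\|\eta_M\|_\Gamma\le t\}\le\Big(\frac{2et^2}{b_2pW}\Big)^{D(\nu)/2}.$$

*(b) Let $\Gamma$ meet every great circle and let $j\ge1$. Suppose that $\sum_{\nu\le n<M}v_n$ remains at least $W$ after deleting any $j$ or fewer terms. Then*

$$\mathbb P\{\|\eta_M\|_\Gamma\le t\}\le\Big(\frac{e^{1+2C_1j}\,t^2}{W}\Big)^{j\nu}.$$

**Proof**
For $s>0$ and $v=(v_n)_{n<M}$ put

$$\Phi(v)=\ln\det\Big(I+s\sum_{n<M}\frac{v_n}{d_n}1_\Gamma\Pi_n1_\Gamma\Big).$$

This function is concave and nondecreasing in $v$, and $\mathbb E\exp(-s\|\eta_M\|_\Gamma^2/2)=e^{-\Phi(v)/2}$. If $\Phi(v)\ge D\ln(1+sW'/D)$ for all $s$, then Markov's inequality with $s=D/t^2$ gives

$$\mathbb P\{\|\eta_M\|_\Gamma\le t\}\le(et^2/W')^{D/2}. \tag{6}$$

We will also use that $y\mapsto y\ln(1+a/y)$ is increasing for $a>0$. The indicator vector of a set $S$ of degrees is denoted by $\mathbf 1_S$.

(a) The vector $v$ dominates a convex combination of the vectors $W\mathbf 1_{\{n\}}$ with $\nu\le n<M$. By Lemma 2.5 and $d_n\le2D(n)/p$,

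$$\Phi(W\mathbf 1_{\{n\}})\ge D(n)\ln\Big(1+\frac{sb_2W}{d_n}\Big)\ge D(\nu)\ln\Big(1+\frac{sb_2pW}{2D(\nu)}\Big).$$

Concavity and (6) give the claim.

(b) The numbers $\min\{v_n,W/j\}$, $\nu\le n<M$, have sum at least $W$. This is clear if at least $j$ of them equal $W/j$, and otherwise it follows from the hypothesis. Scale them down so that the sum is exactly $W$.

The extreme points of $\{u:0\le u_n\le1,\ \sum u_n=j\}$ are the indicators of sets with $j$ elements. So $v$ dominates a convex combination of vectors $(W/j)\mathbf 1_S$ with $|S|=j$ and $S\subset[\nu,M)$.

Let $\Sigma$ be the covariance operator on $L^2(\mathbb S)$ belonging to such a vector. Lemma 2.6 gives $\Sigma^{1/2}1_\Gamma\Sigma^{1/2}\ge e^{-2C_1j}\Sigma$. Hence

$$\Phi\big(\tfrac Wj\mathbf 1_S\big)\ge\sum_{n\in S}d_n\ln\Big(1+\frac{se^{-2C_1j}W}{jd_n}\Big)\ge2j\nu\ln\Big(1+\frac{se^{-2C_1j}W}{2j\nu}\Big).$$

Concavity and (6) again give the claim. q.e.d.

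### 2.4. Balancing with the Local Error

The local error $e_M=\|x_M^\delta-x\|_\Gamma$ is observable. We use it directly as the threshold in the balancing principle. Let $\mathcal N=\{N:\|x_N^\delta\|\le2\}$, which is an initial segment of $\mathbb N_0$. For $\kappa\ge1$ define

$$n_*=\min\big\{N\in\mathcal N:\ \|x_N^\delta-x_M^\delta\|\le2\kappa e_M\ \text{ for all }M\in\mathcal N,\ M>N\big\}. \tag{7}$$

If no $N$ qualifies, then $\mathcal N=\mathbb N_0$ and $x_N^\delta$ converges. In that case we set $n_*=\infty$ and use the limit.

The largest noise that can escape the test region is measured by

$$X=\sup\big\{\|\eta_M\|:\ \kappa\|\eta_M\|_\Gamma<\|\eta_M\|\le3\big\},\qquad\sup\emptyset=0 .$$

**Lemma 2.8**
*For every $N$ we have $\|x_{n_*}^\delta-x\|\le4\kappa\|x_N^\delta-x\|+X$.*

**Proof**
The left side is at most $3$. If $N\notin\mathcal N$, then $\|x_N^\delta-x\|>1$ and we are done. If $N\in\mathcal N$ and $n_*\le N$, then (7) bounds the left side by $(2\kappa+1)\|x_N^\delta-x\|$.

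Now let $n_*>N$ and put $b=\|x-x_N^0\|$. By orthogonality, $b\le\|x_N^\delta-x\|$. For each $N'$ with $N\le N'<n_*$ there is $M\in\mathcal N$, $M>N'$, such that

$$2\kappa(\|\eta_M\|_\Gamma-b)\le2\kappa e_M<\|x_M^\delta-x_{N'}^\delta\|\le b+\|\eta_M\| .$$

If $\|\eta_M\|\le\kappa\|\eta_M\|_\Gamma$, this gives $\|\eta_M\|\le(2\kappa+1)b$. Otherwise $\|\eta_M\|\le X$, because $M\in\mathcal N$ implies $\|\eta_M\|\le3$.

Since $\|\eta_M\|$ is nondecreasing in $M$, we conclude that $\|\eta_{n_*}\|\le(2\kappa+1)b+X$. The bias at $n_*$ is at most $b$. q.e.d.

The next lemma bounds $X$ in a form that covers all our cases.

**Lemma 2.9**
*Let $0<\varepsilon\le1/10$, $0<c_0<1$ and $c\le c_0$. Write $\kappa=e^L$ and $\beta=\kappa^{-\varepsilon}$, where $L\ge L_0(\varepsilon,c_0)$ is large enough. Suppose there are integers $m\ge1/\varepsilon$ and $0\le j\le L$, a number $\alpha>0$ and numbers $D_\nu$ such that:*

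- **(H1)** *$\|f\|_\Gamma\ge\beta\|f\|$ whenever $f$ contains only degrees below $m$ and at most $j$ further degrees.*
- **(H2)** *If $\nu\ge m$, and $\sum_{\nu\le n<M}v_n$ remains at least $W>0$ after deleting any $j$ or fewer terms, then $\mathbb P\{\|\eta_M\|_\Gamma\le t\}\le(et^2/(\beta^2W))^{D_\nu/2}$ for all $t>0$.*
- **(H3)** *$\max\{\alpha\nu,10/\varepsilon\}\le D_\nu\le L\nu$ for $\nu\ge m$.*

*Suppose also that*

$$(1-5\varepsilon)\,\alpha L\,\max\{1/\ell,\ m/\lambda\}\ge2+\varepsilon . \tag{8}$$

*Then $(\mathbb E\|x_{n_*}^\delta-x\|^2)^{1/2}\le C(\varepsilon)\kappa B$ for every instance.*

**Proof**
By Lemma 2.8 it suffices to bound $\mathbb EX^2$ by a multiple of $\kappa^2B^2$. Let $i\ge0$ be an integer with $r:=2^i\kappa B<3$. Let $\mathcal E_i$ be the event that some $M$ satisfies

$$r<\|\eta_M\|\le2r\qquad\text{and}\qquad\|\eta_M\|_\Gamma<\|\eta_M\|/\kappa . \tag{9}$$

Put

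$$U=\beta^4r^2,\qquad\nu=\max\{m,\lfloor(i\ln2)/\ell\rfloor\},\qquad D=D_\nu .$$

If $\nu>m$, then $c^{-2\nu}B^2\le4^iB^2\le U/2$. Hence (1) gives, in all cases,

$$\sum_{m\le n<\nu}v_n\le U/2,\qquad v_n\le e^{-2\ell(\nu-n-1)}U\quad\text{for }m\le n<\nu. \tag{10}$$

Let $S_M$ consist of the degrees below $m$, together with the $j$ degrees in $[m,M)$ of largest variance. Ties go to the smaller degree, and we take all of these degrees if there are fewer than $j$. Let $\eta_M'$ be the part of $\eta_M$ outside $S_M$, and put $V_M'=\mathbb E\|\eta_M'\|^2$. The set of degrees contained in $\eta'_M$ increases with $M$. Hence $\|\eta_M'\|$ and $V_M'$ are nondecreasing.

**Part 1: (Indices with $V_M'\le U$)**
By (H1), $\|\eta_M\|_\Gamma\ge\beta\|\eta_M\|-2\|\eta_M'\|$. So (9) forces $\|\eta_M'\|\ge\beta r/4$, that is, $\|\eta'_M\|^2\ge U/(16\beta^2)$.

The covariance of $\eta_M'$ has trace at most $U$. Its eigenvalues $v_n/d_n$ are at most $C_2U/\nu$, where $C_2=\max\{1,1/(2\ln(1/c_0))\}$. This is immediate for $n\ge\nu$. For $m\le n<\nu$ it follows from (10) and

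$$\nu\le d_n(\nu-n)\le C_2d_ne^{2\ell(\nu-n-1)}.$$

Using $-\ln(1-y)\le2y$ for $0\le y\le1/2$, we get

$$\mathbb E\exp\Big(\frac{\nu\|\eta_M'\|^2}{4C_2U}\Big)\le\exp\Big(\frac\nu{2C_2}\Big).$$

The events $\{\|\eta_M'\|\ge\beta r/4\}$ increase with $M$. Their union over the present indices therefore has probability at most

$$\exp\Big(-\frac\nu{C_2}\Big(\frac{\kappa^{2\varepsilon}}{64}-\frac12\Big)\Big)\le\frac12e^{-L^2\nu}\le\frac12\kappa^{-D}. \tag{11}$$

**Part 2: (Indices with $V_M'>U$)**
Here we use that (9) implies $\|\eta_M\|_\Gamma\le t:=2r/\kappa$. By (10) and the choice of $S_M$, hypothesis (H2) applies with $W=V_M'/2$. It gives

$$\mathbb P\{\|\eta_M\|_\Gamma\le2t\}\le\big(8et^2/(\beta^2V_M')\big)^{D/2}. \tag{12}$$

The number of indices is unbounded, so we group them. We may restrict $M$ to a finite range, since the resulting bound will not depend on that range. For $k\ge0$ form the block of indices with

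$$U+kt^2/2<V_M'\le U+(k+1)t^2/2 .$$

A nonempty block is an interval $[M_1,M_2]$ with $M_1>m$. At most $j$ degrees in $[M_1,M_2)$ belong to $S_{M_2}$. The others have total variance at most $V'_{M_2}-V'_{M_1}\le t^2/2$. We can therefore cut the block into at most $j+1$ intervals, on each of which $V_M$ increases by at most $t^2/2$.

Consider one such interval, with right endpoint $M_3$. Stop at the first $M$ in it with $\|\eta_M\|_\Gamma\le t$. The increment $\eta_{M_3}-\eta_M$ is independent of the past. By Markov's inequality, it has norm at most $t$ with conditional probability at least $1/2$. So the probability of stopping is at most $2\,\mathbb P\{\|\eta_{M_3}\|_\Gamma\le2t\}$.

We now sum (12) over all intervals. Since $D\ge4$ and $1+2U/t^2\le\kappa^2$, the total is at most

$$
\begin{aligned}
2(j+1)\sum_{k\ge0}\Big(\frac{8et^2}{\beta^2(U+kt^2/2)}\Big)^{D/2}
&\le2(L+1)\,\kappa^2\big(32e\,\kappa^{-2+6\varepsilon}\big)^{D/2}\\
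&\le\tfrac12\kappa^{-(1-4\varepsilon)D}.
\end{aligned}
\tag{13}
$$

The last step uses $\kappa^\varepsilon\ge32e$ and $\kappa^{\varepsilon D/2}\ge\kappa^5\ge4(L+1)\kappa^2$.

**Part 3: (Summation)**
By (11), (13) and (H3), we have $\mathbb P(\mathcal E_i)\le\exp(-(1-4\varepsilon)\alpha L\nu)$.

Since $\nu\ge1/\varepsilon$, we have $\nu\ge(1-\varepsilon)(\nu+1)\ge(1-\varepsilon)(i\ln2)/\ell$. Also $2^i<3/(\kappa B)\le1/\delta$, so $\nu\ge m\ge m(i\ln2)/\lambda$. Now (8) gives $\mathbb P(\mathcal E_i)\le2^{-(2+\varepsilon)i}$. Hence

$$\mathbb EX^2\le\kappa^2B^2\Big(1+4\sum_{i\ge0}2^{-\varepsilon i}\Big).$$

q.e.d.

### 2.5. The Sharp Results

Hypotheses (H1)–(H3) hold in the following three situations.

**(I)** *$\Gamma$ is fixed and $L$ is large.* Take

$$j=0,\qquad m=\Big\lfloor\frac{\varepsilon L}{2\ln(C_0/|\Gamma|)}\Big\rfloor,\qquad D_\nu=D(\nu),\qquad\alpha=2(1-\varepsilon)p,$$

with $D$ from (5). Then (F1) gives (H1). Lemma 2.7(a) gives (H2), since eventually $m\ge m_0$ and $b_2p/2\ge\beta^2$.

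**(II)** *$\Gamma$ is fixed and meets every great circle, and $L$ is large.* Take

$$j=m=\lfloor\varepsilon L/(2C_1)\rfloor,\qquad D_\nu=2m\nu,\qquad\alpha=2m .$$

Lemma 2.6 gives (H1), and Lemma 2.7(b) gives (H2).

**(III)** *$\Gamma$ is a cap of radius $\theta\to0$, and $L/\ln(1/\theta)\to\infty$.* Take $j=0$ and $m=\lceil20/\varepsilon\rceil$, with $D_\nu$ and $\alpha$ as in (I). Both $(|\Gamma|/C_0)^{2m}$ and $b_2p/2$ are bounded below by fixed powers of $\theta$. So (F1) and Lemma 2.7(a) again give (H1) and (H2) for small $\theta$.

In each situation (H3) is immediate for large $L$.

**Theorem 2.10**
*(a) For every test region and every $\varepsilon>0$ there is $C=C(\Gamma,\varepsilon)$ with the following property. For $0<c<1$, rule (7), with a $\kappa$ depending only on $\Gamma,\varepsilon,c$, satisfies*

$$\big(\mathbb E\|x_{n_*}^\delta-x\|^2\big)^{1/2}\le C\,c^{-(1+\varepsilon)/p}\,B$$

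*for all $\delta$ and all instances.*

*(b) If $\Gamma$ is fixed and $p<1$, then $K_\Gamma(c)=c^{-1/p+o(1)}$ as $c\to0$.*

*(c) If $c\in(0,1)$ is fixed and $\Gamma_\theta$ is a cap of radius $\theta$, then*

$$\lim_{\theta\to0}\ \theta\ln K_{\Gamma_\theta}(c)=\ln(1/c).$$

**Proof**
Apply Lemma 2.9 with a parameter $\varepsilon_1\le1/10$ so small that

$$\frac{2+\varepsilon_1}{2(1-\varepsilon_1)(1-5\varepsilon_1)}\le1+\varepsilon .$$

In situations (I) and (III), condition (8) then holds whenever $L\ge(1+\varepsilon)\ell/p$.

For (a) with $c\le1/2$, use (I) with $L=(1+\varepsilon)\ell/p+L_1$, where $L_1$ is a large constant. An instance for $c>1/2$ is also an instance for $c=1/2$, which covers the remaining values.

Part (b) follows from (a) and (4).

For (c), use (III) with $c_0=c$ and $L=(1+\varepsilon)\ell/\sin\theta$. This bounds the upper limit by $(1+\varepsilon)\ell$ for every $\varepsilon>0$. By (4), the lower limit is at least $\ell$. q.e.d.

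**Remark**
For $\psi(N)=(N+1)^{-r}$ and $\rho(N)=(N+1)^{-a}$, part (a) gives the rate $\delta^{r/(r+a)}$. In our setting this removes the factor $\ln(1/\delta)$ of [1, Theorem 2.6]. It needs one measurement and no hypothesis on the quality of a noise estimate.

**Theorem 2.11**
*Let $\Lambda=\Lambda_1$ if $p<1$, and let $\Lambda=\Lambda_2$ if $\Gamma$ meets every great circle. In either case there is $C=C(\Gamma)\ge1$ such that*

$$C^{-1}\Lambda\le\ln K_\Gamma(\delta,c)\le C\Lambda$$

*for all $0<\delta<1$ and $0\le c<1$ with $\Lambda\ge C$. The upper bound is attained by rule (7), with $\ln\kappa$ a constant multiple of $\Lambda$.*

**Proof**
The lower bounds are Theorem 2.4(b). For the upper bounds, apply Lemma 2.9 with $\varepsilon=1/10$ and $c_0=1/2$.

In situation (I), the left side of (8) is at least a positive constant times $\max\{L/\ell,L^2/\lambda\}$. In situation (II), it is at least a positive constant times $\max\{L^2/\ell,L^3/\lambda\}$. So (8) holds when $L$ is a large enough multiple of $\Lambda_1$ or $\Lambda_2$, respectively. q.e.d.

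Taking $c=0$ gives the second row of the table in the introduction. In situation (II), the choice $L=C\ell^{1/2}$ satisfies (8) for all $\delta$ at once. Together with Theorem 2.4(b) for small $\delta$, this gives $\ln K_\Gamma(c)\asymp\ell^{1/2}$ as $c\to0$. With Theorem 2.10(b), the first row follows.

## 3. THE SATELLITE CASE

Noise with bounded degree variances at the orbit satisfies $V_N\le\mathrm{const}\cdot((R+h)/R)^{2N}$. The natural growth constant is therefore $c=R/(R+h)$.

The bound (4) remains valid if $\rho(N)$ is known to be a constant multiple of $c^N$. In the proof of Theorem 2.4(a) we have $m=n$, so $V_N=0$ for $N\le n$. We also have $g(N)\le c^{n+1-N}$ for $N>n$, and $\delta\le c^{2n}$. For large $n$, the two functions $\delta/\rho(N)$ in Lemma 2.1 can thus be replaced by $tw\,c^{n+1-N}$ and $(1+t)w\,c^{n+1-N}$. The estimates of $B$ and $B_0$ are unaffected.

The table evaluates the square root of the right side of (4) for caps. We take $R=6371$ km and $h/R=0.06$, the higher of the two orbits in [1].

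| radius of the cap | 200 km | 100 km | 50 km | 25 km |
|---|---|---|---|---|
| lower bound for $K_\Gamma(c)$ | $6.2$ | $40$ | $1.6\cdot10^3$ | $2.8\cdot10^6$ |

These are worst-case values in the limit $\delta\to0$, and we make no claim that they are approached at the noise level of an actual mission. For a cap covering one sixteenth of the surface, the size used in [1], the bound is below one. It is therefore consistent with the good results reported there.

## 4. DISCUSSION AND OUTLOOK

For isotropic Gaussian noise, the proposal of [1] to use a test region can be strengthened. If a growth constant $c>0$ and a norm bound for $x$ are known, every test region gives the error bound of the best cut-off up to a constant. Theorems 2.10 and 2.11 show where the improvement ends. The constant is exponential in the reciprocal radius of a small cap. Without a growth constant, the loss exceeds every power of $\ln(1/\delta)$.

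The results also bear on the design of a survey. For a convex region in an open hemisphere, the exponent $1/p$ is determined by the perimeter alone. An arbitrarily thin open strip around a meridian from pole to pole meets every great circle. As $c\to0$, such a strip has a smaller price than any fixed cap that is smaller than a hemisphere.

Some questions remain. We have not identified the leading constants in Theorem 2.11. We have also not classified regions, such as an open hemisphere, that miss a great circle although their closure meets all of them. For these, our proofs give only $\Lambda_2\lesssim\ln K_\Gamma\lesssim\Lambda_1$ for large $\Lambda_2$. Finally, the upper bounds use isotropy throughout, and noise that is correlated along satellite tracks would need a different argument.
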